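\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\real}{\mathrm{real}}
\newcommand{\agn}{\mathrm{agn}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sign}{sign}

\title{The Sample Complexity of Distributionally Robust PAC Learning\\ with Randomized Classifiers}
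\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that agnostic distributionally robust PAC learning needs no more samples, up to a constant factor, than realizable robust learning, once the learner may randomize its predictions. This holds for the $0$--$1$-loss, for every nontrivial VC class, and for every ball of fixed positive radius in a smooth, strictly convex, superlinear $f$-divergence satisfying a doubling condition. As usual, the benchmark is the best hypothesis in the class.

For the Cressie--Read divergence of order $k>1$ and any radius $\rho\ge0$, we determine the worst-case sample complexity over classes of VC dimension $d$. Up to constants depending only on $k$, it is
\[
\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\bigl(d+\log\delta^{-1}\bigr)
+\frac{d\log(\e+\sqrt\rho/\eps)+\log\delta^{-1}}{\eps(\eps+\sqrt\rho)},
\qquad k_\star=\frac{k}{k-1}.
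\]
For fixed $\rho>0$, deterministic classifiers are known to require order $\eps^{-(k_\star\vee2)}$ samples. Randomization therefore removes the transition at $k=2$, and for $k>2$ it makes robust agnostic learning polynomially cheaper than classical agnostic learning. For the Kullback--Leibler divergence we find a dichotomy: the sample complexity is $\exp((1+o(1))\rho/(2\eps))$ if the class has finite star number, and $\exp((1+o(1))\rho/\eps)$ otherwise.

The proofs show that the robust risk rewards a coin flip in the way that Chow's model rewards a rejection. They then establish a fast rate for learning with rejection whose logarithmic factor disappears near realizability.
\end{abstract}

\section{Introduction}

A classifier is often deployed on a population that differs from the one on which it was trained. Distributionally robust learning prepares for this by evaluating the classifier on the worst distribution in a divergence ball around the training law. Two basic questions are how many samples such a guarantee costs, and whether it calls for a different way of learning.

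For the $0$--$1$-loss, the known answers are discouraging. The robust risk of a deterministic classifier is a monotone function of its ordinary error, so the robust objective ranks classifiers as the ordinary one does \citep{hu}. The sample complexity is at least the classical one, and is often much larger \citep{arw}.

Both answers change when the classifier may toss a coin. An adversary who reweights the data profits from the variability of the loss. A learner who cannot decide between two hypotheses can toss a fair coin wherever they disagree, which averages their errors and lowers that variability. We show that this gain pays for the whole difference between agnostic and realizable learning.

\medskip\noindent\emph{Notation.}
The relations $\lesssim,\gtrsim,\asymp$ hide positive constants, which are universal unless a subscript lists their parameters. The same goes for $c$ and $C$, whose values may change between lines. Maxima and minima are written $\vee$ and $\wedge$, and $\sign(0)=1$.

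\subsection{Robust PAC Learning with Randomized Classifiers: Problem Setup}

Let $\Y=\{-1,1\}$ and let $\HH$ be a class of measurable maps $\X\to\Y$ with $\VC(\HH)=d\in[1,\infty)$.\footnote{We assume that the trace $\{(h(x_1),\dots,h(x_m)):h\in\HH\}$ depends measurably on $(x_1,\dots,x_m)$, as it does for every countable class. Our learners access the instances only through such traces.}
A \emph{randomized classifier} is a measurable $g:\X\to[-1,1]$. At $x$ it predicts $+1$ with probability $(1+g(x))/2$. Its probability of error at $(x,y)$, and its error under a distribution $P$, are
\[
\ell_g(x,y)\coloneqq\frac{1-yg(x)}2,\qquad \err(g)\coloneqq\EE_P\ell_g .
\]
For a convex $f$ with $f(1)=0$ and a radius $\rho\ge0$, the \emph{robust risk} is
\[
\RR(g)\coloneqq\sup\bigl\{\EE_Q\ell_g:\ Q\ll P,\ \EE_Pf(dQ/dP)\le\rho\bigr\}.
\]
Thus the adversary knows $g$ but does not see the coin tosses. For $\Y$-valued $g$ this is the usual robust $0$--$1$ risk.

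\begin{definition}[Sample complexities]
$\MM^{\rand}_{f,\rho}(\eps,\delta;\HH)$ is the least $n$ for which some rule maps $n$ i.i.d.\ observations to a randomized classifier $\hat g$ such that, for every $P$,
\[
\Pr\Bigl[\RR(\hat g)-\inf_{h\in\HH}\RR(h)\le\eps\Bigr]\ge1-\delta .
\]
If $\hat g$ must be $\Y$-valued, we write $\MM^{\agn}_{f,\rho}$. If, in addition, the guarantee is required only when some $h\in\HH$ has $\err(h)=0$, we write $\MM^{\real}_{f,\rho}$.
\end{definition}

The last two quantities are those of \citet{arw}. We call $f:[0,\infty)\to[0,\infty)$ \emph{regular} if it is continuous, strictly convex, differentiable on $(0,\infty)$, and satisfies
\[
f(1)=0,\qquad \lim_{x\to\infty}f(x)/x=\infty,\qquad f(2x)\le Af(x)\quad(x\ge2)
\]
for some $A<\infty$. The main examples are the Cressie--Read generators \citep{cr} and the Kullback--Leibler (KL) generator,
\[
f_k(x)=\frac{x^k-kx+k-1}{k(k-1)}\quad(k>1),\qquad f_{\KL}(x)=x\log x-x+1 .
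\]
For these we replace the subscript $f$ by $k$ or $\KL$. Throughout,
\[
k_\star\coloneqq\frac k{k-1},\qquad D\coloneqq d+\log(1/\delta),\qquad \tau\coloneqq\inf_{h\in\HH}\err(h).
\]

\subsection{Relevant Prior Results}

\citet{dn} obtained the minimax rate $n^{-1/(k_\star\vee2)}$ for Cressie--Read robust optimization with bounded losses. \citet{zl} studied VC classes for $k=2$. For every $k>1$, every $\rho\ge0$, every class with $|\HH|\ge3$, and all $\eps\le\eps_k$ and $\delta\le\delta_0$, \citet{arw} proved
\begin{equation}\label{eq:arw}
\MM^{\real}_{k,\rho}\asymp_k\Bigl(\frac1\eps+\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\Bigr)D,
\qquad
\MM^{\agn}_{k,\rho}\gtrsim_k\Bigl(\frac1{\eps^2}+\frac{\rho^{1/(k-1)}}{\eps^{k_\star\vee2}}\Bigr)D .
\end{equation}
They also showed that empirical risk minimization (ERM) attains both rates up to logarithmic factors, and they asked for the rates under KL.

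Random decisions are known to help against distributional ambiguity \citep{dkw}. For classification, \citet{zhai} observed that randomized classifiers escape the conclusion of \citet{hu}, and used boosting to lower their conditional value at risk. Their guarantees concern the training sample. \citet{blanc} showed that randomized hypotheses lower the best achievable error under adversarial corruption of the sample. These works do not address the sample complexity of divergence-robust learning.

A separate line of work concerns the model of \citet{chow}, in which a classifier may reject an instance at cost $\frac12-\gamma$. \citet{bz} proved that an agnostic learner with this option attains excess risk
\begin{equation}\label{eq:bz}
O\Bigl(\frac{d\log(n/d)+\log(1/\delta)}{\gamma n}\Bigr).
\end{equation}
Without rejection, \citet{mqz} recently obtained the optimal excess error $O(\sqrt{\tau D/n}+D/n)$. We build on ideas from both papers.

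\subsection{Main Results: Abridged Formulations}

Define
\begin{equation}\label{eq:Psi}
\Psi_{k,\rho}(\eps,\delta;d)\coloneqq
\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\,D+\frac{d\log(\e+\sqrt\rho/\eps)+\log(1/\delta)}{\eps(\eps+\sqrt\rho)} .
\end{equation}

\begin{theorem}[Cressie--Read divergences]\label{thm:main}
There is a universal $\delta_0\in(0,1/16]$, and for every $k>1$ there is $\eps_k>0$, such that for all $\rho\ge0$, $d\ge1$, $\eps\in(0,\eps_k]$ and $\delta\in(0,\delta_0]$,
\[
\sup_{\HH:\,\VC(\HH)=d}\MM^{\rand}_{k,\rho}(\eps,\delta;\HH)\asymp_k\Psi_{k,\rho}(\eps,\delta;d).
\]
Moreover, for fixed $\rho>0$, every class with $\VC(\HH)=d$ and $|\HH|\ge3$ satisfies
\[
\MM^{\rand}_{k,\rho}(\eps,\delta;\HH)\asymp_{k,\rho}\frac{d+\log(1/\delta)}{\eps^{k_\star}} .
\]
\end{theorem}

Table~\ref{tab} compares this with~\eqref{eq:arw}. For fixed $\rho>0$, the exponent improves exactly when $k>2$, and it tends to $1$ as $k\to\infty$. For small radii the gain is polynomial for every $k$. At $\rho=\eps^{2/(k+1)}$, the rate is $\eps^{-(k+2)/(k+1)}$ up to a logarithm, which is $\eps^{-4/3}$ for the $\chi^2$-divergence. Deterministic classifiers need at least order $\eps^{-2}$ samples at every radius. In particular, $\MM^{\rand}_{k,\rho}$ is not monotone in $\rho$.

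\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\hline
&Realizable&Agnostic\\\hline
No robustness, with or without randomization&$\Theta(d/\eps)$&$\Theta(d/\eps^2)$\\
Robust, deterministic \citep{arw}&$\Theta(d/\eps^{k_\star})$&$\tilde\Theta(d/\eps^{k_\star\vee2})$\\
Robust, randomized (this work)&$\Theta(d/\eps^{k_\star})$&$\Theta(d/\eps^{k_\star})$\\\hline
\end{tabular}
\caption{Sample complexity as $\eps\downarrow0$ for fixed $k>1$, $\rho>0$ and $\delta$. The tilde hides logarithmic factors.}
\label{tab}
\end{table}

The agreement between the two columns of the last row extends to all regular divergences.

\begin{theorem}[Agnostic learning at the realizable cost]\label{thm:general}
There is a universal $\eps_0>0$ such that for every regular $f$, every $\rho>0$, every VC class with $|\HH|\ge3$, and all $\eps\in(0,\eps_0]$ and $\delta\in(0,\delta_0]$,
\[
\MM^{\real}_{f,\rho}(2\eps,\delta;\HH)\le\MM^{\rand}_{f,\rho}(\eps,\delta;\HH)\le C_{f,\rho}\,\MM^{\real}_{f,\rho}(\eps,\delta;\HH).
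\]
\end{theorem}

For KL, the two sides are exponentially far apart. Theorem~\ref{thm:kl} shows that each gives the correct exponent for some classes, and that the star number decides which.

\subsubsection{Our Approach: An Overview}

Take $k=2$ and let $g$ have values in $\{-1,0,1\}$, with error $p$ and $P(g=0)=w$. The Cauchy--Schwarz inequality gives
\[
\RR(g)\le p+\sqrt{2\rho\operatorname{Var}_P(\ell_g)}=p+\sqrt{2\rho\bigl(p(1-p)-w/4\bigr)} .
\]
The saving is linear in $w$, just as if each coin toss were a rejection charged less than $1/2$. We prove such a comparison for every regular $f$. For $f_k$, the discount at error level $t$ is at least of order $1\wedge\sqrt{\rho/t}$.

This already suggests the exponent $k_\star$, by way of~\eqref{eq:bz}. That bound cannot give Theorems~\ref{thm:main} and~\ref{thm:general}, however. The adversary amplifies errors most when $\tau\approx d/n$, and there the factor $\log(n/d)$ is a real loss. We replace it by $\log(\e+\gamma^2\tau n/d)$. The proof is a minimax argument for leave-one-out prediction. Given a prior, we reduce the weight of the coordinates that are easy to predict, without reducing the Bayes loss. The remaining weight is of the order of the Bayes loss plus the number of errors of the comparator, and it takes the place of $n$ in the logarithm.

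\medskip\noindent\emph{Organization.}
Section~\ref{sec:hedge} relates robust risk to rejection. Section~\ref{sec:rates} states the upper and lower bounds. Section~\ref{sec:compare} discusses their scope and treats KL. The proofs for these sections are in Appendices~\ref{app:hedge}, \ref{app:rates} and~\ref{app:kl}.

\section{Event Inflation for Randomized Classifiers}\label{sec:hedge}

\subsection{General Divergences}

Let $f$ be regular. The largest probability that the adversary can give to an event of probability $p\in(0,1)$ is
\begin{equation}\label{eq:Q}
\QQ(p)=\max\Bigl\{q\in[p,1]:\ pf\Bigl(\frac qp\Bigr)+(1-p)f\Bigl(\frac{1-q}{1-p}\Bigr)\le\rho\Bigr\};
\end{equation}
see \citet[Section~2.1]{arw}. Put $\QQ(0)=0$, and $\QQ(p)=1$ for $p\ge1$. The constraint is jointly convex in $(p,q)$, and superlinearity of $f$ gives $\QQ(p)\to0$ as $p\downarrow0$. Hence $\QQ$ is continuous, concave and nondecreasing on $[0,\infty)$, and $\inf_{h\in\HH}\RR(h)=\QQ(\tau)$.

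Write $u(p)\coloneqq\QQ(p)/p$. By concavity, $u$ is nonincreasing and
\begin{equation}\label{eq:increment}
\QQ(\tau+\Delta)-\QQ(\tau)\le\Delta\,u(\tau+\Delta)\qquad(\Delta>0).
\end{equation}

For $\gamma\in[0,1/4]$, define the convex function $\varphi_\gamma$ and the \emph{discounted error} by
\[
\varphi_\gamma(s)\coloneqq s-2\gamma\min\{s,1-s\},\qquad \err^\gamma(g)\coloneqq\EE_P\,\varphi_\gamma(\ell_g).
\]
For $\{-1,0,1\}$-valued $g$ this is Chow's risk, with $0$ read as a rejection.

Let $\rho>0$. For $t>0$ with $\QQ(t)<1$, put
\begin{equation}\label{eq:uv}
u=\frac{\QQ(t)}t>1,\qquad v=\frac{1-\QQ(t)}{1-t}\in(0,1),\qquad a=f'(v)<0,\qquad b=f'(u)>0 .
\end{equation}
With $f^*(s)\coloneqq\sup_{x\ge0}(sx-f(x))$, define
\[
\psi_t(s)\coloneqq\frac{f^*(a+(b-a)s)-f^*(a)}{f^*(b)-f^*(a)},\qquad \gamma_\star(t)\coloneqq\frac12-\psi_t\Bigl(\frac12\Bigr).
\]
On $[a,b]$ the derivative of $f^*$ is $(f')^{-1}$, which increases strictly from $v$ to $u$. So $\psi_t$ is strictly convex and $\gamma_\star(t)>0$. When $\QQ(t)=1$, put $\gamma_\star(t)=1/4$.

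\begin{proposition}[Robustness discounts coin tosses]\label{prop:hedge}
Let $f$ be regular, $\rho>0$, $t>0$ and $0\le\gamma\le\gamma_\star(t)\wedge\frac14$. Every randomized classifier $g$ satisfies
\[
\err^\gamma(g)\le t\quad\Longrightarrow\quad\RR(g)\le\QQ(t).
\]
\end{proposition}

\begin{proof}
We may assume $\QQ(t)<1$. Then the constraint in~\eqref{eq:Q} is active: $tf(u)+(1-t)f(v)=\rho$. The convex function $\psi_t$ is at most $\varphi_\gamma$ at $0$, $1/2$ and $1$, and $\varphi_\gamma$ is linear in between. Hence $\psi_t\le\varphi_\gamma$ and $\EE_P\psi_t(\ell_g)\le t$. For any admissible $L=dQ/dP$, the Fenchel--Young inequality gives
\begin{align*}
a+(b-a)\EE_Q\ell_g&\le\EE_Pf(L)+\EE_Pf^*\bigl(a+(b-a)\ell_g\bigr)\\
&\le\rho+tf^*(b)+(1-t)f^*(a)\\
&=tub+(1-t)va=a+(b-a)\QQ(t).
\end{align*}
The last line uses $f(u)+f^*(b)=ub$ and $f(v)+f^*(a)=va$.
\end{proof}

Taking $\gamma=0$ gives $\RR(g)\le\QQ(\err(g))$, which also holds for $\rho=0$. The next lemma says that the discount never degenerates, and that the amplification factor $u$ decays polynomially.

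\begin{lemma}\label{lem:regular}
Let $f$ be regular and $\rho>0$. Then $\inf_{t>0}\gamma_\star(t)>0$. Moreover, there are $\theta,\alpha_0>0$, depending only on $f$ and $\rho$, such that $u(K\alpha)\lesssim_{f,\rho}K^{-\theta}u(\alpha)$ for all $\alpha\in(0,\alpha_0]$ and $K\ge1$.
\end{lemma}

\subsection{The Cressie--Read Family}

Here both quantities can be bounded uniformly in the radius.

\begin{lemma}\label{lem:cr}
For $f=f_k$ there is $c_k\in(0,1/4]$ such that, for all $\rho>0$ and $t>0$,
\[
\gamma_\star(t)\ge c_k\bigl(1\wedge\sqrt{\rho/t}\bigr),\qquad u(t)\lesssim_k1+(\rho/t)^{1/k}.
\]
\end{lemma}

The second estimate also appears in \citet{arw}. It is trivially true for $\rho=0$.

\section{Sample Complexity Analysis}\label{sec:rates}

\subsection{A First-Order Bound for the Discounted Error}

The available discount depends on the unknown error level. The learner in the following theorem therefore first computes a proxy $\sigma$ for that level, and then chooses $\gamma$ from $\sigma$.

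\begin{theorem}[First-order fast rate]\label{thm:chow}
There is a universal $C\ge1$ with the following property. Let $\delta\in(0,1)$, $N\ge D$ and $\alpha=D/N$, and fix any map $\sigma\mapsto\gamma(\sigma)\in(0,1/4]$. There is a rule that maps $3N$ observations to a number $\sigma\in[\alpha,4]$ and a randomized classifier $\hat g$ such that, for every $P$, with probability at least $1-4\delta$,
\[
\sigma\le C(\tau+\alpha)\qquad\text{and}\qquad\err^\gamma(\hat g)\le(\tau\wedge\sigma)+\Delta,
\]
where $\gamma=\gamma(\sigma)$ and
\begin{equation}\label{eq:Delta}
\Delta\coloneqq C\,\frac{d\log(\e+\gamma^2\sigma N/d)+\log(1/\delta)}{\gamma N}.
\end{equation}
\end{theorem}

The map $z\mapsto z\log(\e+x/z)$ is increasing, so
\begin{equation}\label{eq:dD}
d\log(\e+x/d)+\log(1/\delta)\le2D\log(\e+x/D)\qquad(x\ge0).
\end{equation}
In particular,
\begin{equation}\label{eq:Delta2}
\alpha\le\Delta\lesssim\frac\alpha\gamma\log\Bigl(\e+\frac{\gamma^2\sigma}\alpha\Bigr).
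\end{equation}
For constant $\gamma$, Theorem~\ref{thm:chow} sharpens~\eqref{eq:bz}. For $\gamma=\frac14\sqrt{\alpha/\sigma}$ it gives $\err(\hat g)\le\tau+O(\sqrt{\tau\alpha}+\alpha)$, the rate of \citet{mqz}, with a randomized output.

\subsection{Upper Bounds}

Combining Theorem~\ref{thm:chow} with Proposition~\ref{prop:hedge} and~\eqref{eq:increment} bounds the robust excess risk by $\Delta\,u(\tau+\Delta)$. As $\tau$ grows beyond $\alpha$, the first factor grows logarithmically at a fixed discount, while the second decays polynomially. The worst case is thus the nearly realizable one. Small radii contribute a further term, because at constant error levels the discount is only of order $\sqrt\rho$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\delta\in(0,1)$ and $\VC(\HH)=d$. In each case below, there is a rule whose output on $n$ observations satisfies the stated bound with probability at least $1-\delta$, for every $P$.
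\begin{enumerate}
\item[(a)] If $f$ is regular, $\rho>0$ and $n\ge C_{f,\rho}D$, then
\[
\RR(\hat g)-\inf_{h\in\HH}\RR(h)\le\QQ\bigl(C_{f,\rho}D/n\bigr).
\]
\item[(b)] If $f=f_k$, $\rho\ge0$ and $n\ge CD$, then
\[
\RR(\hat g)-\inf_{h\in\HH}\RR(h)\lesssim_k\rho^{1/k}\Bigl(\frac Dn\Bigr)^{1/k_\star}+\frac{d\log(\e+\rho n/d)+\log(1/\delta)}{n\sqrt{\rho+D/n}} .
\]
\end{enumerate}
Consequently, $\MM^{\rand}_{k,\rho}(\eps,\delta;\HH)\lesssim_k\Psi_{k,\rho}(\eps,\delta;d)$ for all $\eps\in(0,1)$.
\end{theorem}

\subsection{Lower Bounds}

The first term of $\Psi_{k,\rho}$ is inherited from the realizable problem. The second comes from random label noise with a bias of order $\eps+\sqrt\rho$, which is large enough that tossing a coin no longer pays.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $k>1$, $\rho\ge0$, $\eps\in(0,\eps_k]$ and $\delta\in(0,\delta_0]$. Every class with $\VC(\HH)=d$ and $|\HH|\ge3$ satisfies
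\[
\MM^{\rand}_{k,\rho}(\eps,\delta;\HH)\gtrsim_k\Bigl(\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}+\frac1{\eps(\eps+\sqrt\rho)}\Bigr)D .
\]
For every $d\ge1$, some class $\HH_d$ of VC dimension $d$ satisfies $\MM^{\rand}_{k,\rho}(\eps,\delta;\HH_d)\gtrsim_k\Psi_{k,\rho}(\eps,\delta;d)$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} imply Theorem~\ref{thm:main}, since $\log(\e+\sqrt\rho/\eps)/\eps\lesssim_{k,\rho}\eps^{-k_\star}$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Pointwise,
\begin{equation}\label{eq:round}
\ell_{\sign g}\le2\ell_g .
\end{equation}
On a realizable distribution, rounding thus turns robust risk at most $\eps$ into robust risk at most $2\eps$. This proves the first inequality.

Let $p_\eps\in(0,\eps]$ be the unique solution of $\QQ(p_\eps)=\eps$. A deterministic classifier has robust risk at most $\eps$ exactly when its error is at most $p_\eps$. The classical realizable lower bound \citep[see][]{hanneke} then gives $\MM^{\real}_{f,\rho}(\eps,\delta;\HH)\gtrsim D/p_\eps$. Theorem~\ref{thm:upper}(a) gives $\MM^{\rand}_{f,\rho}(\eps,\delta;\HH)\lesssim_{f,\rho}D/p_\eps$.
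\end{proof}

\section{Comparison with Prior Work and the Case of KL}\label{sec:compare}

The $\eps^{-2}$ lower bound of \citet{arw} places nearly unbiased labels on a few instances. A deterministic classifier must guess the direction of each bias. A randomized one can toss a coin there, and the discount exceeds what it loses by ignoring the bias. Our learner competes with the same benchmark as theirs, so the improvement comes entirely from the form of the output. Unlike ERM, it is improper, and we make no claim about its running time.

Two features of the setting are essential. The first is the curvature of the divergence. Consider instead the uncertainty set $\{Q:dQ/dP\le B\}$, which defines conditional value at risk. Put mass $1/B$ on one instance with label bias $\pm4\eps$, and the rest on a noiseless instance. The adversary can condition on the noisy instance, so the learner must find the sign of the bias, and this takes $\Omega(\eps^{-2})$ samples.

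The second is that the benchmark is $\HH$, rather than all mixtures of its members. Fix $k$ and $\rho>0$, and let $P$ live on one instance $x$ at which two hypotheses disagree. Let $P(Y=-1)=p_\pm$, where $\QQ(p_\pm)=\frac12\pm4\eps$. For small $\eps$ we have $p_\pm<1/2$, so $\RR(g)=\frac12\pm4\eps g(x)$ when $g(x)\ge0$, and $\RR(g)\ge\frac12$ otherwise. Coming within $\eps$ of the best mixture requires $g(x)\le1/4$ under $p_+$ and $g(x)\ge3/4$ under $p_-$. Concavity gives $p_+-p_-=O(\eps)$, and $p_\pm$ stay away from $0$. So $\Omega_{k,\rho}(\eps^{-2})$ samples are needed, in agreement with the lower bounds of \citet{dn} for convex problems.

\subsection{The Case of KL}

For KL and fixed $\rho>0$, \citet[Section~4.1]{arw} showed that
\begin{equation}\label{eq:klQ}
\QQ(p)\sim\frac\rho{\log(1/p)}\qquad(p\downarrow0).
\end{equation}
By the proof of Theorem~\ref{thm:general}, deterministic classifiers therefore need $\exp((1-o(1))\rho/\eps)$ samples for every class with $|\HH|\ge3$, even in the realizable case. With randomization, the exponent depends on the class.

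The \emph{star number} $\mathfrak s(\HH)$ of \citet{hy} is the supremum of all $s$ for which there are $x_1,\dots,x_s\in\X$ and $h_0,\dots,h_s\in\HH$ such that, for $1\le i,j\le s$, $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. It is finite for finite classes and for thresholds. It is infinite for intervals and for halfspaces in the plane.

\begin{theorem}[KL dichotomy]\label{thm:kl}
Fix $\rho>0$, $\delta\in(0,\delta_0]$ and a VC class with $|\HH|\ge3$. Then
\[
\lim_{\eps\downarrow0}\ \eps\log\MM^{\rand}_{\KL,\rho}(\eps,\delta;\HH)=
\begin{cases}\rho/2,&\mathfrak s(\HH)<\infty,\\ \rho,&\mathfrak s(\HH)=\infty.\end{cases}
\]
The limit is the same if the guarantee is required only on realizable distributions.
\end{theorem}

For finite star number, randomization thus reduces the sample complexity to roughly its square root.

\appendix

\section{Supplementary Material for Section~\ref{sec:hedge}}\label{app:hedge}

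We use the notation of~\eqref{eq:uv}, and recall that $tf(u)+(1-t)f(v)=\rho$ whenever $\QQ(t)<1$.

\subsection{Proof of Lemma~\ref{lem:regular}}

Let $p_c=\min\{t:\QQ(t)=1\}$. We have $p_c<1$, because $tf(1/t)+(1-t)f(0)\to0$ as $t\uparrow1$. The function $\gamma_\star$ is continuous and positive on $(0,p_c)$, so it suffices to examine the two endpoints.

As $t\uparrow p_c$, we have $v\to0$, $a\to f'(0+)$ and $b\to b_0\coloneqq f'(1/p_c)>0$. If $f'(0+)$ is finite, strict convexity of $f^*$ on $[f'(0+),b_0]$ shows that $\gamma_\star(t)$ has a positive limit. Otherwise $f^*(a)$ and $f^*((a+b)/2)$ both tend to $-f(0)<0$, while $f^*(b_0)\ge b_0>0$. In that case $\gamma_\star(t)\to1/2$.

As $t\downarrow0$, we have $v\to1$ and $tf(u)\to\rho$. Hence $a\to0$, $u\to\infty$ and $b\to\infty$. For $x\ge2$, convexity and doubling give
\[
f'(2x)\le\frac{f(4x)}{2x}\le\frac{A^2f(x)}{2x}\le A^2f'(x).
\]
Let $W(s)=(f')^{-1}(a+(b-a)s)$ and $m=W(1/2)$. For small $t$ we have $m\ge4$ and $f'(m)\ge b/3$, so $f'(m/2)\ge s_0b$ with $s_0=1/(3A^2)$. Since $a+(b-a)s\le bs$, it follows that $W\le m/2$ on $[0,s_0]$. As $W$ is increasing,
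\[
\int_0^{1/2}W\le(1-s_0)\frac m2,\qquad\int_{1/2}^1W\ge\frac m2 .
\]
Therefore $\psi_t(1/2)=\int_0^{1/2}W\big/\int_0^1W\le(1-s_0)/(2-s_0)<1/2$. This proves the first claim.

For the second, put $\kappa=\log_2A$. Convexity gives $\kappa\ge1$, and doubling gives $f(x)\le A(x/y)^\kappa f(y)$ for $x\ge y\ge2$. Choose $\alpha_0<1$ so that $u(\alpha)\ge2$ and $\alpha f(u(\alpha))\ge\rho/2$ for $\alpha\le\alpha_0$. Suppose $K\alpha\le1$ and let $y=2\vee u(K\alpha)\le u(\alpha)$. By~\eqref{eq:Q}, $f(y)\le(\rho+f(2))/(K\alpha)$. Hence
\[
\frac\rho{2\alpha}\le f(u(\alpha))\le A\Bigl(\frac{u(\alpha)}y\Bigr)^\kappa\,\frac{\rho+f(2)}{K\alpha},
\]
which gives the claim with $\theta=1/\kappa$. If $K\alpha>1$, then $u(K\alpha)=(K\alpha)^{-1}\le(K\alpha)^{-\theta}u(1)$, and the case $K=1/\alpha$ bounds $u(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:cr}}

For $t<1$ we have $tf_k(u(t))\le\rho$, and $f_k(x)\gtrsim_kx^k$ for $x\ge2$. For $t\ge1$ we have $u(t)\le1$. This proves the bound on $u$.

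For the bound on $\gamma_\star$, assume $\QQ(t)<1$. On $[a,b]$ we have $f_k^*(s)=((1+(k-1)s)^{k_\star}-1)/k$. With $r=(v/u)^{k-1}\in(0,1)$, this gives
\[
\gamma_\star(t)=\frac{\frac12(1+r^{k_\star})-\bigl(\frac{1+r}2\bigr)^{k_\star}}{1-r^{k_\star}} .
\]
Divided by $1-r$, the right-hand side is continuous and positive on $[0,1)$, and tends to $(k_\star-1)/8$ as $r\uparrow1$. Thus $\gamma_\star(t)\gtrsim_k1-r\gtrsim_k1-v/u$.

If $v/u\le1/2$, we are done. Otherwise $u,v\in[1/2,2]$, where $f_k(x)\lesssim_k(x-1)^2$. Since $tu+(1-t)v=1$,
\[
\rho\lesssim_kt(u-1)^2+(1-t)(v-1)^2=t(1-t)(u-v)^2\le4t(1-v/u)^2 .
\]
Hence $1-v/u\gtrsim_k\sqrt{\rho/t}$. \qed

\section{Supplementary Material for Section~\ref{sec:rates}}\label{app:rates}

We prove a leave-one-out bound, convert it into Theorem~\ref{thm:chow}, and then prove Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\subsection{A Leave-One-Out Bound}

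Fix $\gamma\in(0,1/4]$ and a nonempty $F\subseteq\{-1,1\}^m$ of VC dimension at most $d$. Put
\[
\Lambda(x)\coloneqq\frac d\gamma\log\Bigl(\e+\frac{\gamma^2x}d\Bigr),\qquad x\ge0.
\]
This function is positive, increasing and concave, so
\begin{equation}\label{eq:Lambda}
\Lambda(x)\le(1\vee x/x_0)\,\Lambda(x_0)\qquad(x_0>0).
\end{equation}
For an action $a\in\{-1,0,1\}$, a label $y\in\Y$ and a comparator value $b\in\Y$, define
\[
\lambda(a;y,b)\coloneqq\varphi_\gamma\Bigl(\frac{1-ay}2\Bigr)+\frac\gamma4\ind{a\ne b}.
\]
The penalty for leaving the comparator will later absorb a martingale variance. For $y\in\Y^m$ and $h\in F$, let $E(y,h)$ be the number of coordinates where they differ.

\begin{proposition}\label{prop:loo}
For every $x_0>0$, one can assign a random action $A_i(y_{-i})\in\{-1,0,1\}$ to each index $i$ and each vector $y_{-i}$ of the other $m-1$ labels so that, for all $y\in\Y^m$ and $h\in F$,
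\[
\sum_{i=1}^m\EE\,\lambda\bigl(A_i(y_{-i});y_i,h_i\bigr)\le E(y,h)+C\Bigl(1+\frac{E(y,h)}{x_0}\Bigr)\Lambda(x_0).
\]
\end{proposition}

We need a standard estimate for offset Rademacher averages \citep[cf.][]{lrs}.

\begin{lemma}\label{lem:offset}
Let $I\subseteq[m]$, let $\zeta_i:\{-1,0,1\}\to[-2,2]$ for $i\in I$, and let
\[
Z=\Bigl\{\bigl(\zeta_i\bigl(\tfrac{h_i+h'_i}2\bigr)\bigr)_{i\in I}:h,h'\in F\Bigr\}.
\]
For a vector $s$ of independent uniform signs and any $\beta>0$,
\[
\EE\max_{z\in Z}\bigl(\langle s,z\rangle-\beta\|z\|_2^2\bigr)\lesssim\frac d\beta\log\Bigl(\e+\frac{\beta^2|I|}d\Bigr).
\]
\end{lemma}

\begin{proof}
By the packing bound of \citet{haussler}, for real $j\in(0,|I|]$ the restriction of $F$ to $I$ has a Hamming $j$-net of size at most $(C|I|/j)^d$. Vectors of $Z$ that differ in at most $2j$ coordinates are within Euclidean distance $\sqrt{32j}$. So for every $r>0$, the set $Z$ contains a Euclidean $r$-net of log-cardinality at most $Cd\log(\e+|I|/r^2)$.

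Take such a net $Z_0$ with $r=\sqrt d/\beta$, and let $z^0\in Z_0$ be nearest to $z$. Since $\|z\|^2\ge\frac12\|z^0\|^2-r^2$, the expectation is at most
\[
\EE\max_{z\in Z_0}\Bigl(\langle s,z\rangle-\frac\beta2\|z\|^2\Bigr)+\beta r^2+\EE\max_{z\in Z}\langle s,z-z^0\rangle .
\]
The first term is at most $\beta^{-1}\log|Z_0|$, because $\EE\exp(\beta\langle s,z\rangle-\beta^2\|z\|^2/2)\le1$. The second equals $d/\beta$. The vectors $z-z^0$ lie in $Z-Z$ and have norm at most $r$. Dudley's entropy integral therefore bounds the third term by
\[
C\int_0^r\sqrt{d\log(\e+|I|/x^2)}\,dx\lesssim r\sqrt{d\log(\e+|I|/r^2)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loo}]
Step~1 is a midpoint version of the star algorithm \citep{audibert,bz}. Step~2 adapts the random restriction argument of \citet[Lemma~2.1]{mqz}. Step~3 localizes the bound.

\medskip\noindent\emph{Step 1: a midpoint rule.}
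For $T\subseteq[m]$, let $d_T$ denote Hamming distance on $T$. Breaking ties by a fixed order, let $h^0\in F$ minimize $d_T(y,\cdot)$, and let $h^1\in F$ minimize $d_T(y,\cdot)-\gamma\,d_T(h^0,\cdot)$. The midpoint $\pi=\pi^T(y)\coloneqq(h^0+h^1)/2$ depends only on the labels in $T$. For every $h\in F$,
\begin{align*}
\sum_{i\in T}\varphi_\gamma\Bigl(\frac{1-\pi_iy_i}2\Bigr)
&=\frac{d_T(y,h^0)}2+\frac{d_T(y,h^1)-\gamma\,d_T(h^0,h^1)}2-\frac\gamma2d_T(h^0,h^1)\\
&\le d_T(y,h)-\frac\gamma2\bigl(d_T(h^0,h)+d_T(h^0,h^1)\bigr).
\end{align*}
Write $\lambda_i=\lambda(\pi_i;y_i,h_i)$, $e_i=\ind{h_i\ne y_i}$ and $\chi_i=\ind{\pi_i\ne h_i}$. If $\chi_i=1$, then $h^0_i\ne h_i$ or $h^0_i\ne h^1_i$. Consequently,
\begin{equation}\label{eq:star}
\sum_{i\in T}\Bigl(\lambda_i+\frac\gamma4\chi_i\Bigr)\le\sum_{i\in T}e_i .
\end{equation}

\noindent\emph{Step 2: a bound for every weighting of the coordinates.}
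Let $T$ be a uniformly random subset of $[m]$, and set $W_i(y,h)\coloneqq\EE[\lambda_i\mid i\notin T]$. Fix $y$, $h$ and $I\subseteq[m]$. Let $s_i=-1$ for $i\in T$ and $s_i=1$ otherwise, and put $z_i=\lambda_i-e_i+\frac\gamma8\chi_i$. Each $z_i$ is a fixed function of $\pi_i$, and $|z_i|\le2\chi_i$.

The terms on the left of~\eqref{eq:star} are nonnegative, so that sum may be restricted to $I\cap T$. This gives
\begin{align*}
\sum_{i\in I}\Bigl(s_iz_i-\frac\gamma8\chi_i\Bigr)
&=\sum_{I\setminus T}(\lambda_i-e_i)-\sum_{I\cap T}\Bigl(\lambda_i+\frac\gamma4\chi_i-e_i\Bigr)\\
&\ge\sum_{I\setminus T}\lambda_i-\sum_{I\setminus T}e_i-\sum_{T\setminus I}e_i .
\end{align*}
The last line has expectation $\frac12\sum_{i\in I}W_i-\frac12E(y,h)$. On the left, use $\chi_i\ge z_i^2/4$ and apply Lemma~\ref{lem:offset} with $\beta=\gamma/32$. We obtain $\sum_{i\in I}W_i\le E(y,h)+C_1\Lambda(|I|)$ for a universal $C_1$.

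Now let $w\in[0,1]^m$. Apply this bound to $I=\{i:w_i>t\}$ and integrate over $t\in[0,1]$. By concavity of $\Lambda$,
\begin{equation}\label{eq:weighted}
\sum_{i=1}^mw_iW_i(y,h)\le E(y,h)+C_1\Lambda\Bigl(\sum_{i=1}^mw_i\Bigr).
\end{equation}

\noindent\emph{Step 3: truncating a prior.}
Let $\mu$ be any distribution on pairs $(y,h)\in\Y^m\times F$, and let $\bar E=\EE_\mu E(y,h)$. A \emph{view} $\omega=(i,\xi)$ consists of an index and values for the other labels. For $l,b\in\Y$, put
\[
\mu_\omega(l,b)\coloneqq\mu(y_{-i}=\xi,\ y_i=l,\ h_i=b),\qquad
B_\omega\coloneqq\min_a\sum_{l,b}\mu_\omega(l,b)\,\lambda(a;l,b).
\]
Then $B\coloneqq\sum_\omega B_\omega$ is the least expected total loss under $\mu$ of any assignment of actions to views. Define truncated masses by
\[
\nu_\omega(l,l)\coloneqq\mu_\omega(l,l)\wedge4B_\omega,\qquad\nu_\omega(l,-l)\coloneqq\mu_\omega(l,-l).
\]
We claim that every action $a$ satisfies
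\begin{equation}\label{eq:truncate}
\sum_{l,b}\nu_\omega(l,b)\,\lambda(a;l,b)\ge B_\omega .
\end{equation}
Suppose the mass at $(l,l)$ was reduced for some $l\ne a$. Since $\lambda(a;l,l)\ge\frac12-\gamma\ge\frac14$, that term alone is at least $B_\omega$. Otherwise, the only mass that may have changed is at $(a,a)$, where the loss is zero. The sum then equals its value under $\mu_\omega$. This proves~\eqref{eq:truncate}.

Set $w_i(y,h)=\nu_\omega(y_i,h_i)/\mu_\omega(y_i,h_i)\in[0,1]$, where $\omega=(i,y_{-i})$ and $0/0=0$. Then
\[
\EE_\mu\sum_iw_i=\sum_\omega\sum_{l,b}\nu_\omega(l,b)\le8B+\bar E .
\]
Given $i\notin T$, the law of $\pi^T(y)_i$ depends only on the view $(i,y_{-i})$. Average~\eqref{eq:truncate} over this law and sum over views. With~\eqref{eq:weighted} and Jensen's inequality, this yields
\[
B\le\EE_\mu\sum_iw_iW_i\le\bar E+C_1\Lambda(8B+\bar E).
\]

Let $x=B-\bar E$. If $x\le\bar E$, then $x\le C_1\Lambda(17\bar E)\le17C_1\Lambda(\bar E)$. If $x>\bar E$, then $x\le C_1\Lambda(17x)$, so $x'=\gamma x/d$ satisfies $x'\le C_1\log(\e+17x')$. This bounds $x'$ by a universal constant, and so $x\lesssim d/\gamma\le\Lambda(\bar E)$. In both cases,~\eqref{eq:Lambda} gives
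\[
B\le\bar E+C(1+\bar E/x_0)\Lambda(x_0).
\]
The right-hand side is the $\mu$-average of the bound in the proposition. Since $\mu$ was arbitrary, the minimax theorem for finite games provides a randomized assignment that meets this bound for every $(y,h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chow}: First-Order Fast Rate}

We first treat $\sigma$ as given. The conversion below uses the forward and reverse martingales of \citet{acsz}, as do \citet{mqz}. Cancelling the variance with a negative term is an idea that also appears in \citet{hzc}.

\begin{lemma}\label{lem:given}
Let $\VC(\HH)\le d$, $\gamma\in(0,1/4]$ and $\sigma\ge D/N$. There is a rule using $N$ observations such that, for every $P$, with probability at least $1-\delta$,
\[
\err^\gamma(\hat g)\le\tau+C\Bigl(1+\frac\tau\sigma\Bigr)\frac{d\log(\e+\gamma^2\sigma N/d)+\log(1/\delta)}{\gamma N}.
\]
\end{lemma}

\begin{proof}
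Let $Z_j=(X_j,Y_j)$ be the observations. Given $Z_1,\dots,Z_{m-1}$ and a query $x$, put the $m$ instances in uniformly random order. Apply Proposition~\ref{prop:loo}, with $x_0=\sigma N$, to the trace of $\HH$ on them, hiding the label of $x$. Call the resulting random action $A_m(x)$. Its law is symmetric in $Z_1,\dots,Z_{m-1}$. Let $J=\{m:N/2<m\le N\}$ and
\[
\hat g(x)\coloneqq\frac1{|J|}\sum_{m\in J}\EE_AA_m(x),
\]
where $\EE_A$ averages over the action only.

Fix $h\in\HH$, let $E_N$ be its number of errors on the sample, and define
\[
U_m=\EE_A\,\varphi_\gamma\Bigl(\frac{1-A_m(X_m)Y_m}2\Bigr)-\ind{h(X_m)\ne Y_m},\qquad
V_m=\Pr_A\bigl[A_m(X_m)\ne h(X_m)\bigr].
\]
Then $|U_m|\le V_m\le1$. With $\beta=\gamma/8$, the variable $G_m=U_m+\beta V_m$ satisfies $|G_m|\le2$ and $G_m^2\le4V_m$.

Suppose the pairs $(U_m,V_m)$, $m\in J$, are revealed in some order along a filtration, and let bars denote conditional expectations given the past. For $s=\pm\beta/4$, the inequality $\e^x\le1+x+x^2$ on $[-1,1]$ bounds the conditional mean of $\e^{sG_m}$ by $\exp(s\bar G_m+4s^2\bar V_m)$. By Markov's inequality, for each choice of sign, with probability at least $1-\delta/3$,
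\begin{equation}\label{eq:mart}
\pm\sum_{m\in J}(G_m-\bar G_m)\le\beta\sum_{m\in J}\bar V_m+\frac4\beta\log\frac3\delta .
\end{equation}

First reveal the observations in increasing order and use the minus sign. By convexity of $\varphi_\gamma$,
\[
|J|\bigl(\err^\gamma(\hat g)-\err(h)\bigr)\le\sum_{m\in J}\EE[U_m\mid Z_1,\dots,Z_{m-1}]\le\sum_{m\in J}G_m+\frac4\beta\log\frac3\delta .
\]

Next let $\mathcal E_m$ be the $\sigma$-algebra of events invariant under permutations of $Z_1,\dots,Z_m$. These $\sigma$-algebras increase as $m$ decreases, and $(U_m,V_m)$ is $\mathcal E_{m-1}$-measurable. Conditioning on $\mathcal E_m$ averages over which of the first $m$ observations is held out. Proposition~\ref{prop:loo} therefore gives
\[
\EE[U_m+2\beta V_m\mid\mathcal E_m]\le\frac Cm\Bigl(1+\frac{E_N}{\sigma N}\Bigr)\Lambda(\sigma N).
\]
Since $\sum_{m\in J}1/m\le1$, the plus sign in~\eqref{eq:mart}, along this filtration, yields
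\[
\sum_{m\in J}G_m\le C\Bigl(1+\frac{E_N}{\sigma N}\Bigr)\Lambda(\sigma N)+\frac4\beta\log\frac3\delta .
\]

Finally, Chernoff's bound gives $E_N\le2N\err(h)+\log(3/\delta)$ with probability at least $1-\delta/3$. Also $\log(3/\delta)\le2D\le2\sigma N$ and $|J|\ge N/2$. Together, the three events give the lemma with $\err(h)$ in place of $\tau$. The rule does not depend on $h$. Letting $\err(h)\downarrow\tau$ gives a decreasing sequence of events, each of probability at least $1-\delta$, and the lemma holds on their intersection.
\end{proof}

To prove the theorem, split the sample into three blocks of size $N$.

On the first block, run Lemma~\ref{lem:given} with $\gamma=1/4$ and $\sigma=\alpha$, and let $h_1$ be the sign of the output. Since $\varphi_{1/4}(s)\ge s/2$, inequalities~\eqref{eq:dD} and~\eqref{eq:round} give $\err(h_1)\lesssim\tau+\alpha$ with probability at least $1-\delta$.

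Let $\hat p$ be the empirical error of $h_1$ on the second block, and set $\sigma=2\hat p+2\alpha\in[2\alpha,4]$. By Chernoff's bounds, with probability at least $1-2\delta$ we have $\err(h_1)\le\sigma$ and $\hat p\le2\err(h_1)+\alpha$. Hence $\sigma\lesssim\tau+\alpha$.

On these events, the class $\HH\cup\{h_1\}$ has infimal error at most $\tau\wedge\sigma$. Its VC dimension is at most $d+1\le2d$, and $\sigma\ge(d+1+\log(1/\delta))/N$. Run Lemma~\ref{lem:given} for this class on the third block, with parameters $\sigma$ and $\gamma(\sigma)$. Conditionally on the first two blocks, its output satisfies the required bound with probability at least $1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: Upper Bounds}

Replacing $\delta$ by $\delta/4$ and $n$ by $N=\lfloor n/3\rfloor$ changes only the constants. We therefore work on the event of Theorem~\ref{thm:chow}, with $\alpha=D/N\le1$. Put $t=(\tau\wedge\sigma)+\Delta$. By~\eqref{eq:Delta2},
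\begin{equation}\label{eq:sigma}
\sigma\lesssim\tau+\Delta .
\end{equation}

\noindent\emph{Part (a).}
Take the constant discount $\gamma=\frac14\wedge\inf\gamma_\star$, which is positive by Lemma~\ref{lem:regular}. The assumption on $n$ ensures $\alpha\le\alpha_0$. By Proposition~\ref{prop:hedge}, the robust excess risk is at most $\QQ(\tau+\Delta)-\QQ(\tau)$.

Write $\tau+\Delta=K\alpha$, where $K\ge1$. By~\eqref{eq:Delta2} and~\eqref{eq:sigma}, $\Delta\lesssim_{f,\rho}\alpha\log(\e+K)$. Then~\eqref{eq:increment} and Lemma~\ref{lem:regular} give
\[
\QQ(\tau+\Delta)-\QQ(\tau)\le\Delta\,u(K\alpha)\le C_{f,\rho}K^{-\theta}\log(\e+K)\,\QQ(\alpha).
\]
This is at most $\QQ(\alpha)$ once $K$ exceeds some $K_0=K_0(f,\rho)\ge1$. If $K\le K_0$, the excess is at most $\QQ(K\alpha)\le\QQ(K_0\alpha)$. So it is always at most $\QQ(K_0\alpha)$.

\medskip\noindent\emph{Part (b), when $\rho\le\alpha$.}
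Take $\gamma=\frac14\sqrt{\alpha/\sigma}$, so that $\Delta\lesssim\sqrt{\alpha\sigma}$. Since $s\le(1+4\gamma)\varphi_\gamma(s)$,
\[
\err(\hat g)\le\tau+\Delta',\qquad\Delta'\coloneqq4\gamma\sigma+2\Delta\lesssim\sqrt{\alpha\sigma}.
\]
Now use $\RR(\hat g)\le\QQ(\err(\hat g))$, together with~\eqref{eq:increment}, \eqref{eq:sigma} and Lemma~\ref{lem:cr}. As $\rho\le\sigma\le4$, the excess is $\lesssim_k\Delta'(1+(\rho/\sigma)^{1/k})\lesssim\sqrt\alpha$. The second term in (b) is at least of this order.

\medskip\noindent\emph{Part (b), when $\rho>\alpha$.}
Take $\gamma=c\,(1\wedge\sqrt{\rho/\sigma})$ with $c\le c_k$. By~\eqref{eq:Delta2} and $\log(\e+x)\le1+x$,
\[
\gamma^2t\le\gamma^2\sigma+C\gamma(\alpha+\gamma^2\sigma)\le(c^2+2Cc)\rho .
\]
Choose $c$, depending only on $k$, so that this is at most $c_k^2\rho$. Then $\gamma\le\gamma_\star(t)$ by Lemma~\ref{lem:cr}, and Proposition~\ref{prop:hedge} gives $\RR(\hat g)\le\QQ(\tau+\Delta)$. As above, the excess is $\lesssim_k\Delta(1+(\rho/\sigma)^{1/k})$.

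If $\sigma\le\rho$, then $\gamma=c$, and the excess is
\[
\lesssim_k\alpha\log\Bigl(\e+\frac\sigma\alpha\Bigr)\Bigl(\frac\rho\sigma\Bigr)^{1/k}\lesssim_k\rho^{1/k}\alpha^{1/k_\star},
\]
because $x^{-1/k}\log(\e+x)$ is bounded on $[1,\infty)$. If $\rho<\sigma\le4$, then $\gamma^2\sigma\le\rho$ and $\gamma\ge c\sqrt\rho/2$. The excess is then
\[
\lesssim_k\Delta\lesssim_k\frac{d\log(\e+\rho N/d)+\log(1/\delta)}{N\sqrt\rho}.
\]
Since $\rho+\alpha\le2\rho$, this proves (b).

\medskip\noindent\emph{Sample complexity.}
Let $n\ge K\Psi_{k,\rho}(\eps,\delta;d)$ with $K$ large. We have $\Psi_{k,\rho}\ge D/2$, so (b) applies. Its first term is at most $K^{-1/k_\star}\eps$.

If $\sqrt\rho\le\eps$, then $D/n\le2\eps^2/K$. With $x=\rho n/D$, inequality~\eqref{eq:dD} bounds the second term by
\[
2\sqrt{\frac Dn}\,\frac{\log(\e+x)}{\sqrt{1+x}}\lesssim\frac\eps{\sqrt K}.
\]
If $\sqrt\rho>\eps$, put $L=\log(\e+\sqrt\rho/\eps)$. Then $n\ge K(dL+\log(1/\delta))/(2\eps\sqrt\rho)$. Since $n^{-1}\log(\e+\rho n/d)$ decreases in $n$, the second term is at most
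\[
\frac{2\eps}K\Bigl(1+\frac{\log(\e+KL\sqrt\rho/\eps)}L\Bigr)\le\frac{2\eps}K\,(3+\log K).
\]
For $K$ large enough, depending only on $k$, the excess risk is at most $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bounds}

Suppose a rule meets the $(\eps,\delta)$ guarantee with $n$ observations. By~\eqref{eq:round} and~\eqref{eq:arw},
\[
n\ge\MM^{\real}_{k,\rho}(2\eps,\delta;\HH)\gtrsim_k\rho^{1/(k-1)}\eps^{-k_\star}D .
\]
If $\rho\ge1/(144k)$, then $\log(\e+\sqrt\rho/\eps)\lesssim_k(\rho/\eps)^{1/(k-1)}$. The first term of~\eqref{eq:Psi} then dominates up to a constant depending on $k$, and both claims follow. Assume from now on that $\rho\le1/(144k)$ and $\eps\le2^{-14}$.

\medskip\noindent\emph{Reduction to learning under label noise.}
Set
\[
\eta=3\sqrt{k\rho}+2^{12}\eps\le\tfrac12,\qquad r=4\eps/\eta\le2^{-10},
\]
so that $\eta^2r\asymp_k\eps(\eps+\sqrt\rho)$. For a distribution $\mu$ on $\X$ and $h\in\HH$, let $P_h$ draw $X\sim\mu$ and flip the label $h(X)$ with probability $p=(1-\eta)/2$.

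Every admissible $L=dQ/dP$ satisfies
\[
1+k(k-1)\rho\ge\EE_PL^k=\EE_QL^{k-1}\ge1+(k-1)D_{\KL}(Q\|P).
\]
Pinsker's inequality thus gives $q\coloneqq\QQ(p)\le p+\sqrt{k\rho/2}$, and hence $1-2q\ge\eta/2$. The adversary may keep the marginal $\mu$ and raise the flip probability to $q$. Under $P_h$ we have $\RR(h)=q$, so every $g$ satisfies
\[
\RR(g)-\RR(h)\ge(1-2q)\,\EE_\mu\frac{1-hg}2\ge\frac\eta4\,\mu(\sign g\ne h).
\]
Therefore $\hat h=\sign\hat g$ satisfies $\mu(\hat h\ne h)\le r$ with probability at least $1-\delta$, for all $\mu$ and $h$.

The rest follows the usual route for bounded noise \citep[cf.][]{mn}. We use
\[
D_{\KL}(P_h\|P_{h'})=\mu(h\ne h')\,\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2\mu(h\ne h').
\]

\noindent\emph{The confidence term.}
Since $|\HH|\ge3$, two hypotheses disagree at some $x$ and agree at some $x'$. Give these points masses $2r$ and $1-2r$. Then $\hat h(x)$ identifies the hypothesis with error probability at most $\delta$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} gives $2\delta\ge\frac12\exp(-8n\eta^2r)$. As $\delta\le1/16$,
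\begin{equation}\label{eq:conf}
n\eta^2r\gtrsim\log(1/\delta).
\end{equation}

\noindent\emph{The dimension term.}
Let $h$ be uniform on a finite family whose members disagree pairwise on mass at most $w$. Suppose that each fixed classifier is within $\mu$-distance $r$ of at most a fraction $\beta$ of the family. The mutual information between $h$ and the sample is at most $4n\eta^2w$. The event $\mu(\hat h\ne h)\le r$ has probability at least $1/2$, and would have probability at most $\beta$ if the sample were independent of $h$. The data-processing inequality gives Fano's bound
\begin{equation}\label{eq:fano}
4n\eta^2w\ge\tfrac12\log(1/\beta)-\log2 .
\end{equation}

For $d\ge2$, take a shattered set of size $d$. Spread mass $w=8r$ evenly over $d-1$ of its points, and put the remaining mass on the last point. Use all $2^{d-1}$ labelings that give the last point a fixed label. Hoeffding's inequality gives $\beta\le\e^{-(d-1)/4}$, so $32n\eta^2r\ge(d-1)/8-\log2$. Together with~\eqref{eq:conf}, which also covers $d=1$, this gives $n\eta^2r\gtrsim D$. The first claim follows.

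\medskip\noindent\emph{The logarithmic factor.}
Let $\X_d=[d]\times\mathbb N$, and let $\HH_d$ consist of the functions equal to $+1$ at exactly one point of each row $\{j\}\times\mathbb N$. Its VC dimension is $d$. Let $M=\lfloor1/(4r)\rfloor\ge256$, let $\mu$ be uniform on $[d]\times[M]$, and use the $M^d$ hypotheses whose positive points lie in this set. We may take $w=2/M$.

Two members within distance $r$ of a common classifier are within distance $1/(2M)$ of each other, so they differ in at most $d/4$ rows. Hence $\beta\le2^dM^{d/4}/M^d\le M^{-d/2}$. Now~\eqref{eq:fano} gives $8n\eta^2/M\ge(d/8)\log M$. Since $M\ge1/(8r)=\eta/(32\eps)$,
\[
n\eta^2r\gtrsim d\log M\gtrsim d\log(\e+\sqrt\rho/\eps).
\]
Combined with the first claim for $\HH_d$, this proves the second. \qed

\section{Supplementary Material for Section~\ref{sec:compare}}\label{app:kl}

\subsection{Proof of Theorem~\ref{thm:kl}: KL Dichotomy}

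By~\eqref{eq:klQ}, $\log(1/p_\eps)\sim\rho/\eps$. The proof of Theorem~\ref{thm:general} therefore shows, for every class, that the upper limit is at most $\rho$ and the lower limit is at least $\rho/2$. That lower bound uses only realizable distributions, as does the one below.

\medskip\noindent\emph{Upper bound when $\mathfrak s=\mathfrak s(\HH)<\infty$.}
We use the following consequence of \citet[Theorem~10]{hy}. For every marginal, every $h\in\HH$ and every $r>0$, the region on which the hypotheses within distance $r$ of $h$ are not unanimous has probability at most $\mathfrak sr$.

Let $p_h$ and $\hat p_h$ be the true and empirical errors of $h$. Put $\Gamma_n=d\log(2\e n/d)+\log(8/\delta)$ and $t_n=\Gamma_n(\log n)^4/n$. By the relative VC inequality \citep[Theorem~5.1]{bbl}, with probability at least $1-\delta$,
\[
|p_h-\hat p_h|\lesssim\sqrt{p_h\Gamma_n/n}+\Gamma_n/n\qquad\text{for all }h\in\HH .
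\]
For large $n$, this implies $\hat p_h\le2p_h+t_n$ and $p_h\le2\hat p_h+t_n$ for all $h$.

If $\min_h\hat p_h>3t_n$, output an ERM. In this case $\tau\ge t_n$, and the excess error of the ERM is $\lesssim\sqrt{\tau\Gamma_n/n}$. By~\eqref{eq:increment} and $u(p)\le1/p$, its robust excess risk is $\lesssim\sqrt{\Gamma_n/(n\tau)}\le(\log n)^{-2}$.

Otherwise $\tau\le7t_n$. Let $V=\{h\in\HH:\hat p_h\le17t_n\}$, and let $S$ be the region on which $V$ is not unanimous. Output $\hat g=0$ on $S$ and the common label of $V$ elsewhere. The set $V$ contains every $h$ with $p_h\le8t_n$, so $\inf_{h\in V}\RR(h)=\QQ(\tau)$. Its members have error at most $35t_n$, so they are within distance $70t_n$ of one another, and $P(X\in S)\le70\mathfrak st_n$. For each $h\in V$ we have $\ell_{\hat g}\le\ell_h+\frac12\ind{x\in S}$. Hence
\[
\RR(\hat g)-\QQ(\tau)\le\tfrac12\QQ(70\mathfrak st_n)=(1+o(1))\frac\rho{2\log n}.
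\]
Both estimates are uniform in $P$, so the upper limit is at most $\rho/2$.

\medskip\noindent\emph{Lower bound when $\mathfrak s(\HH)=\infty$.}
Suppose a rule meets the guarantee with $n$ observations and $\eps<1/4$. Take $x_1,\dots,x_M$ and $h_0,\dots,h_M$ as in the definition of the star number, with $M=4n$. Let $\mu$ be uniform on these points. Let $P_0$ have marginal $\mu$ and labels $h_0$. Let $P_i$ have labels $h_i$, and let it draw $x_i$ with probability $1/M$ and draw from $\mu$ otherwise. The total variation distance between $P_0^n$ and $P_i^n$ is at most $2n/M=1/2$.

Put $a_j=\ell_{\hat g}(x_j,h_0(x_j))$. Under $P_0^n$, with probability at least $1-\delta$, the average of the $a_j$ is at most $\eps$. In that case at least three quarters of them are at most $4\eps$. So for some $i$, the event $a_i\le4\eps$ has probability at least $\frac34(1-\delta)$ under $P_0^n$. Under $P_i^n$ its probability is at least $\frac34(1-\delta)-\frac12>\delta$.

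On this event $\hat g$ has loss at least $1-4\eps$ at $(x_i,h_i(x_i))$, a point of $P_i$-mass at least $1/(4n)$. The guarantee under $P_i$ therefore forces
\[
(1-4\eps)\,\QQ\bigl(1/(4n)\bigr)\le\eps .
\]
By~\eqref{eq:klQ}, $\log n\ge(1-o(1))\rho/\eps$ as $\eps\downarrow0$. \qed

\end{document}
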